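# The Finite-Horizon Bandit Index: the Whole Table in Linear Storage, One Entry at Arithmetic Cost Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The finite-horizon index of an $n$-state Markovian bandit project with deadline $T$ is a table of $Tn$ numbers. The recursive algorithm of Niño-Mora (2008) computes it in $O(T^2n^3)$ arithmetic operations and $O(Tn^2)$ storage locations. This paper improves that result in two directions. Let $\omega$ be the matrix multiplication exponent, and fix $\varepsilon>0$. First, the exact table is computed in $O(n^2+Tn)$ storage, the size of the input plus the output, with $O(Tn^{\omega+\varepsilon}\log^3T)$ operations. Second, a single entry can be found without stepping through the horizon. It is computed exactly in $O(n^{\omega+1+\varepsilon}\log^7T)$ operations, and to within $2^{-b}$ times the range of the rewards in $O(bn^{\omega+\varepsilon}\log^5T)$ operations, in both cases with $O(n^2+n\log T)$ storage. The algorithms are deterministic, and they apply to arbitrary transition probabilities and rewards, with or without discounting. All bounds refer to exact real arithmetic at unit cost.

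**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes; F.2.1 [Analysis of Algorithms and Problem Complexity]: Computations on matrices

**General Terms:** Algorithms, Theory

**Keywords:** bandits, deadlines, finite-horizon index, optimal stopping, storage complexity, displacement rank

## 1. INTRODUCTION

### 1.1 Motivation and Background

A scheduler who ranks expiring projects by a priority index can tabulate the index in advance, or compute each value when it is needed. Tabulation may run out of memory. Computation on demand is attractive only if one value costs much less than the table. This paper addresses both difficulties.

Consider a project with state space $\mathbb X=\{1,\dots,n\}$, transition matrix $P$, reward vector $R$, discount factor $0<\beta\le1$ and deadline $T$, where $n,T\ge2$. Its index in state $i$ with $t\le T$ periods to go is

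$$\nu^*(t,i)=\max_{1\le\tau\le t}\frac{\mathbb E_i\big[\sum_{s=0}^{\tau-1}\beta^sR(X(s))\big]}{\mathbb E_i\big[\sum_{s=0}^{\tau-1}\beta^s\big]},\tag{1}$$

where $\tau$ ranges over stopping times of the state process $X(s)$. The index goes back to Bradt, Johnson and Karlin [6]. Niño-Mora [20] used it as a heuristic priority rule for bandits with deadlines. His main result, Theorem 4.1 in [20], is that all $Tn$ values can be computed in $O(T^2n^3)$ operations and $O(Tn^2)$ storage. The method is developed further in [21].

Two other approaches are available. One can regard (1) as the Gittins index of a chain with $Tn$ states. At that size, the subcubic algorithm of Gast, Gaujal and Khun [10] has a stated count of $O((Tn)^{2.5286})$ and handles matrices with $T^2n^2$ entries. One can also approximate the index by calibration [12], spending $O(Tn^2)$ operations on each trial value.

All these methods take at least $T$ operations even when only one value is wanted. For general Markov decision processes, dependence on the horizon is a real obstacle: with $T$ given in binary, finding an optimal first action is EXPTIME-complete [2].

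### 1.2 Goals and Contributions

Our first goal is to reduce storage to the size of the input and output. Our second is to make the cost of one index value polynomial in $n$ and $\log T$. For every fixed $\varepsilon>0$ we prove the following bounds.

| Task | Operations | Storage |
|---|---|---|
| Exact table, [20] | $O(T^2n^3)$ | $O(Tn^2)$ |
| Exact table, Theorem 5.3 | $O(Tn^{\omega+\varepsilon}\log^3T)$ | $O(n^2+Tn)$ |
| One value to within $2^{-b}(\max R-\min R)$, Theorem 6.3 | $O(bn^{\omega+\varepsilon}\log^5T)$ | $O(n^2+n\log T)$ |
| One exact value, Theorem 6.4 | $O(n^{\omega+1+\varepsilon}\log^7T)$ | $O(n^2+n\log T)$ |

Here $\omega<2.372$ [1], and a recent preprint [22] gives $\omega\le9/4$. The implied constants depend only on $\varepsilon$. Relative to [20], storage for the table falls by a factor of order $\min(T,n)$, and the dependence on $T$ for one value falls from polynomial to polylogarithmic. Proposition 6.5 shows that one exact value is at least as hard as matrix multiplication. A gap of about a factor $n$ between this and Theorem 6.4 remains open.

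We count arithmetic operations and comparisons on reals at unit cost, and we never round a real number. A storage location holds a real number or an integer of $O(\log(Tn))$ bits. We make no claim about bit complexity, numerical stability or practical running time.

The main new tool is Theorem 3.3. It multiplies $T$ matrices of order $n$ in $O(n^{\omega+\varepsilon}\log T)$ operations, provided that the sequence undergoes only $O(n)$ rank-one changes.

Several ingredients come from earlier work. We use fast arithmetic for Toeplitz-like matrices [4, 5, 14, 19], for which deterministic solvers are given in [18], and Krylov doubling [17]. The results closest to Theorem 3.3 are the low-rank updates of Frobenius forms in [7, 16], the first of which also uses Toeplitz-like changes of basis. The smoothing in Section 6.1 is a piecewise linear relative of entropy-regularized stopping [8, 9], designed so that every policy has a short description. Section 6.3 passes from approximate to exact solutions by discarding provably wrong actions, an idea found in [13, 24].

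### 1.3 Organization of the Paper

Section 2 recalls calibration and bounds the error of a threshold policy. Section 3 proves the matrix product theorem, and Section 4 uses it to evaluate policies. Section 5 computes the table. Section 6 computes single values.

## 2. CALIBRATION AND THRESHOLD POLICIES

### 2.1 The Calibration Recursion

Put $B=\beta P$, a nonnegative matrix with row sums at most $1$. We call $c=(t,i)\in\mathbb Y=\{1,\dots,T\}\times\mathbb X$ a *cell*, and $t$ its *time*. For an array $V$ on $\mathbb Y$, write $V_t=V(t,\cdot)$ and $\|V\|=\max_c|V(c)|$.

Given a charge $\nu$, put $q=R-\nu\mathbf 1$ and define $Q=Q(\cdot;\nu)$ by

$$Q_1=q,\qquad Q_{t+1}=q+BQ_t^+,\tag{2}$$

where $x^+=\max(x,0)$ componentwise. By dynamic programming, $Q(t,i;\nu)$ is the maximum over $\tau$ of the numerator in (1) minus $\nu$ times the denominator. The denominators lie in $[1,T]$. Hence $Q_t\le Q_{t+1}$, and

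$$\nu'-\nu\le Q(c;\nu)-Q(c;\nu')\le T(\nu'-\nu)\quad\text{for }\nu\le\nu'.\tag{3}$$

The index $\nu^*(c)$ is the unique zero of $Q(c;\cdot)$, and it is nondecreasing in the time of $c$.

### 2.2 The Error of a Threshold Policy

A *threshold policy* is a vector $d\in\{1,\dots,T+1\}^n$. It makes the cell $(t,j)$ *active* if $t\ge d_j$, and *passive* otherwise. Let $D_t$ be the diagonal indicator matrix of the states active at time $t$, and define

$$Q^d_1=q,\qquad Q^d_{t+1}=q+BD_tQ^d_t.$$

Then $Q^d\le Q$, and $Q^d(c;\cdot)$ is affine with slope in $[-T,-1]$. We say that $d$ is *$\nu$-optimal at $c$* if $c$ is active and $Q(c;\nu)\ge0$, or $c$ is passive and $Q(c;\nu)\le0$.

The *defect* $\Delta_d(V)$ of an array $V$ is the largest of the numbers

$$0,\qquad -V(d_j,j)\ \ (d_j\le T),\qquad V(d_j-1,j)\ \ (d_j\ge2).$$

It involves at most $2n$ entries, and $|\Delta_d(V)-\Delta_d(V')|\le\|V-V'\|$.

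**PROPOSITION 2.1.** *For every $\nu$ and $d$:*

(a) $\|Q-Q^d\|\le T\Delta_d(Q)$;

(b) $\|Q-Q^d\|\le T^2\Delta_d(Q^d)$.

*Proof.* Put $e_t=Q_t-Q^d_t\ge0$. Then $e_1=0$ and $e_{t+1}=B(Q_t^+-D_tQ_t^d)$.

(a) Since $Q_t$ is nondecreasing in $t$, every entry of $Q_t^+-D_tQ_t$ is at most $\Delta_d(Q)$. Hence $\|e_{t+1}\|\le\|e_t\|+\Delta_d(Q)$.

(b) Put $\sigma=\Delta_d(Q^d)$, $u_1=D_1Q_1^d$, and $u_t=D_tQ^d_t-D_{t-1}Q^d_{t-1}$ for $t\ge2$. Then $Q^d_{t+1}-Q^d_t=Bu_t$. The entry $u_t(j)$ equals $0$, $Q^d(d_j,j)$ or $(Bu_{t-1})(j)$ according as $t<d_j$, $t=d_j$ or $t>d_j$. By induction $u_t\ge-\sigma$, so $Q^d_{t+1}\ge Q^d_t-\sigma$.

Comparing with the cells $(d_j,j)$ and $(d_j-1,j)$ gives $Q^d\ge-T\sigma$ on active cells and $Q^d\le T\sigma$ on passive cells. Thus $(Q^d_t)^+-D_tQ^d_t\le T\sigma$. As $Q_t^+\le(Q_t^d)^++e_t$, we obtain $\|e_{t+1}\|\le\|e_t\|+T\sigma$. ∎

## 3. PRODUCTS OF SLOWLY VARYING MATRICES

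Fix $\varepsilon>0$ and put $\theta=\omega+\varepsilon/3>2$. In this section $\tilde O$ hides powers of the logarithm of matrix orders and degrees, but nothing that depends on $T$. We use three standard facts.

- Two matrices of order $\alpha$ can be multiplied in $O(\alpha^\theta)$ operations and $O(\alpha^2)$ storage.
- For $\alpha\le N$, a rank factorization of an $N\times\alpha$ matrix takes $O(N\alpha^{\theta-1})$ operations and $O(N\alpha)$ storage [15].
- By evaluation and interpolation [11, Ch. 10], two polynomial matrices of order $\alpha$ and degree less than $\delta$ can be multiplied in $\tilde O(\alpha^\theta\delta)$ operations and $\tilde O(\alpha^2\delta)$ storage.

An *$(N,\alpha)$-step* is a computation that uses $\tilde O(N\alpha^{\theta-1})$ operations and $\tilde O(N\alpha)$ storage.

### 3.1 Toeplitz-like Matrices

Let $Z$ be the lower shift matrix, of whatever order fits. The *displacement rank* $\operatorname{dr}(M)$ is the rank of $\nabla M=M-ZMZ^\top$. A *generator of length $\alpha$* for $M$ is a pair $G,H$ of matrices with $\alpha$ columns such that $\nabla M=GH^\top$. It determines $M=\sum_{k\ge0}Z^kGH^\top(Z^\top)^k$.

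If $e_1$ and $e$ are the first and last unit vectors, then

$$(\nabla M)Z=MZ-ZM+ZMee^\top,\qquad (MZ-ZM)Z^\top=\nabla M-Me_1e_1^\top.\tag{4}$$

So $\operatorname{dr}(M)$ and $\operatorname{rank}(MZ-ZM)$ differ by at most $1$.

The *flip* $M^\flat$ is $M^\top$ with its rows and columns in reverse order. Flipping reverses products and fixes $Z$. We write $M^\dagger$ for the Moore–Penrose inverse.

The next lemma assembles known techniques [4, 5, 14, 19]. We prove it because we need storage bounds and singular matrices.

**LEMMA 3.1.** *Let $1\le\alpha\le N$. For real matrices of dimensions $O(N)$ given by generators of length $O(\alpha)$, each of the following can be computed in an $(N,\alpha)$-step:*

(a) *the product with an explicit matrix $X$ having $O(\alpha)$ columns;*

(b) *a shortest generator of a sum, product, transpose, flip, contiguous submatrix or $2\times2$ block matrix;*

(c) *a shortest generator of the Moore–Penrose inverse.*

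*The results in* (b) *and* (c) *have displacement rank $O(\alpha)$.*

*Proof.* (a) After padding with zeros, $G,H,X$ are $N\times\alpha$ and $N=\alpha\delta$. Read the columns of $H$ as polynomials in $z$, and those of $G$ and $X$ as polynomials with reversed coefficients. This gives vectors $h,g,x\in\mathbb R[z]^\alpha$. Numbering rows from $0$, row $i$ of $MX$ is the coefficient of $z^{2N-2-i}$ in $g^\top(hx^\top\bmod z^N)$.

Write $h=\sum_{s<\alpha}z^{s\delta}h_s$ and $x=\sum_{u<\alpha}z^{u\delta}x_u$, where the pieces have degree less than $\delta$. Then $g^\top(hx^\top\bmod z^N)$ equals

$$\sum_u z^{u\delta}\Big(\sum_{s\le\alpha-2-u}z^{s\delta}g^\top h_s\Big)x_u^\top+z^{N-\delta}g^\top\Big(\sum_{s+u=\alpha-1}h_sx_u^\top\bmod z^\delta\Big).$$

A row of $\alpha$ polynomials of degree $O(N)$ can be cut into an $O(\alpha)\times\alpha$ matrix of degree less than $\delta$. The expression therefore needs $O(1)$ polynomial matrix products of order $\alpha$ and degree less than $\delta$, and $O(N\alpha)$ additions for the partial sums.

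(b) Rank factorizations reduce any generator to a shortest one. Sums and transposes are immediate. Products follow from (a) and the identity

$$\nabla(MM')=(\nabla M)M'+ZMZ^\top\nabla M'-ZMee^\top M'Z^\top.$$

Flips follow from (4) and $(MZ-ZM)^\flat=ZM^\flat-M^\flat Z$. Submatrices and block matrices are obtained by multiplying by matrices that consist of one diagonal run of ones. Such matrices have displacement rank at most $2$.

(c) Since $M^\dagger=(M^\top M)^\dagger M^\top$, we may assume that $M$ is symmetric positive semidefinite. For $M'=M+E$, Wedin's identity [23] reads

$$M'^\dagger-M^\dagger=-M'^\dagger EM^\dagger+M'^\dagger M'^{\dagger\top}E^\top(I-MM^\dagger)+(I-M'^\dagger M')E^\top M^{\dagger\top}M^\dagger.$$

Take $M'=CMC^\top$, where $C$ is the cyclic shift. As $C$ is orthogonal and $C-Z$ has rank one, we get $\operatorname{dr}(M^\dagger)\le3\operatorname{dr}(M)+8$.

Split $M$ into halves and put $S=M_{22}-M_{21}M_{11}^\dagger M_{12}$. Then

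$$M=\Lambda\begin{pmatrix}M_{11}&0\\0&S\end{pmatrix}\Lambda^\top,\qquad\Lambda=\begin{pmatrix}I&0\\M_{21}M_{11}^\dagger&I\end{pmatrix}.$$

Compute $M_{11}^\dagger$ and then $S^\dagger$ recursively. The form $x^\top Sx$ is the minimum of the form of $M$ over the first group of variables. Hence every matrix passed to a recursive call is a Schur complement within a leading principal block of the original $M$. Its displacement rank is therefore $O(\alpha)$, uniformly in the depth.

If $M$ is known to be positive definite, the factorization gives $M^{-1}$ directly. Each of the $O(\log N)$ recursion levels then costs one $(N,\alpha)$-step in total.

In general, put $\Theta=\operatorname{diag}(I-M_{11}^\dagger M_{11},\,I-S^\dagger S)$ and $J=\Lambda^{-\top}\Theta$. The range of $J$ is $\ker M$. The orthogonal projector onto it is $\Pi=J(J^\top J+I-\Theta)^{-1}J^\top$, and $M^\dagger=(M+\Pi)^{-1}-\Pi$. Thus each call needs two more inversions of positive definite matrices of displacement rank $O(\alpha)$, which adds a logarithmic factor. ∎

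Run on explicit matrices, the recursion in (c) uses $O(N^\theta)$ operations and $O(N^2)$ storage.

### 3.2 Reducing the Width

We say that $A$ has *width* $m$ if $A-Z$ is given as a product of two matrices with inner dimension at most $m$. The next lemma reproduces the action of $A$ on $r$ given vectors, and on their iterates, by a matrix whose width depends only on $r$.

**LEMMA 3.2.** *Let $1\le r\le\alpha\le N$. Let $A$ have order $N$ and width $O(\alpha)$, and let $U$ be $N\times r$ and $W$ be $r\times N$. In an $(N,\alpha)$-step one can compute matrices $\hat A,\check A$ of width $2r$ and order between $N$ and $O(N\log N)$, explicit matrices $\hat U,\check W$, and generators of length $O(\alpha)$ for matrices $K,L$, such that*

$$AK=K\hat A,\quad K\hat U=U,\qquad LA=\check AL,\quad\check WL=W.$$

*Proof.* Start with $U_0=U$. Suppose that $U_a$ has $r_a\ge1$ columns, and let $\ell_a$ be the least power of two with $r_a\ell_a\ge2N$. Let $K_a$ list, one after another, the chains $u,Au,\dots,A^{\ell_a-1}u$ of the columns $u$ of $U_a$. It has fewer than $4N$ columns. Put $F_a=K_a^\dagger A^{\ell_a}U_a$ and take a rank factorization

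$$A^{\ell_a}U_a-K_aF_a=U_{a+1}F_a'.\tag{5}$$

Stop if the rank $r_{a+1}$ is zero.

Let $\mathcal K_s$ be the column space of $[U_a,\dots,A^{s-1}U_a]$. Since $A$ maps $\mathcal K_{s+1}/\mathcal K_s$ onto $\mathcal K_{s+2}/\mathcal K_{s+1}$, the dimensions of these quotients are nonincreasing. Hence

$$r_{a+1}=\dim(\mathcal K_{\ell_a+1}/\mathcal K_{\ell_a})\le N/(\ell_a+1)<r_a/2.$$

So $K=[K_0,K_1,\dots]$ has $O(\log N)$ blocks and fewer than $2r$ chains.

The matrix $A$ sends each column of $K$ to the next one, except at the end of a chain. There (5) expresses the image through columns of $K$. This defines $\hat A$ with $AK=K\hat A$, and $\hat A-Z$ has fewer than $2r$ nonzero columns. The matrix $\hat U$ selects the first columns of the chains in $K_0$.

Every power of $A$ commutes with $A$, so it has displacement rank $O(\alpha)$ by (4). The same bound holds for any matrix $K'$ made of at most $2r$ chains, because $AK'-K'Z$ has at most $2r$ nonzero columns.

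To double the length of the chains in $K'$ from $s$ to $2s$, form $[K',A^sK']$ and permute its columns. The permutation matrix consists of $O(r)$ diagonal runs. Therefore $O(\log^2N)$ applications of Lemma 3.1 compute $K$, $\hat A$ and $\hat U$.

Finally, apply the same construction to $A^\flat$ and $W^\flat$, and flip the results to get $L$, $\check A$ and $\check W$. ∎

### 3.3 The Product Algorithm

**THEOREM 3.3.** *Let $A_t=A+\sum_{a:\,s_a\le t}u_av_a^\top$ for $1\le t\le T$, where the real matrix $A$ has order $O(n)$ and there are $O(n)$ given triples $(s_a,u_a,v_a)$. Then $A_T\cdots A_1$ can be computed in $O(n^{\omega+\varepsilon}\log T)$ operations and $O(n^2)$ storage.*

*Proof.* A *system of order $N$ and size $r\le N$* is a sequence $A_t=A+UC_tW$ over at most $T$ consecutive times. Here $A$ has order $N$ and width $5r$, and $C_t=\operatorname{diag}(1_{\{t\ge s_a\}})_{a\le r}$. After padding, we may assume that the input is a system of order and size $n$.

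Every product $\Phi=A_b\cdots A_a$ of consecutive terms of a system satisfies

$$A_b\Phi-\Phi A_a=\sum_{t=a}^{b-1}A_b\cdots A_{t+1}(A_{t+1}-A_t)A_t\cdots A_a.$$

The right side has rank at most $r$, and each $A_t$ has width $6r$. Hence $\operatorname{dr}(\Phi)=O(r)$. We compute a generator of the whole product recursively.

*The recursion.* Put $k=\lceil n^{\varepsilon/3}\rceil$. If $r\le k$, the product consists of at most $k+1$ powers, which we obtain by repeated squaring.

Otherwise put $r'=\lceil r/k\rceil$, sort the $s_a$, and start a new time interval at every $r'$th of them. There are at most $k+1$ intervals. In each, at most $r'$ changes occur after its first time. We compute the product over each interval in turn and accumulate the results.

Fix an interval and renumber its times $1,\dots,\tau$. Changing notation, write its matrices as $A+UC_tW$, where now $A$ has width $6r$ and $C_t$ has order $r'$. Apply Lemma 3.2 with $\alpha=r$, and define

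$$A_t'=\begin{pmatrix}\check A&0\\0&\hat A\end{pmatrix}+\begin{pmatrix}0\\\hat U\end{pmatrix}C_t\begin{pmatrix}\check W&WK\end{pmatrix}.$$

The first term has width $4r'+1\le5r'$. So this is a system of size $r'$ and order $O(N\log N)$. Compute its product $\Phi'$ recursively. We claim that the product over the interval is

$$A^\tau+K\Phi'_{21}L,\tag{6}$$

where $\Phi'_{21}$ is the lower left block of $\Phi'$.

To see this, let $x_t=(A+UC_tW)x_{t-1}$, and let $(y_t,z_t)$ follow the new system from $(Lx_0,0)$. Then $y_t=LA^tx_0$. If $x_{t-1}=A^{t-1}x_0+Kz_{t-1}$, it follows that $z_t=\hat Az_{t-1}+\hat UC_tWx_{t-1}$. Multiplying by $K$ gives $x_t=A^tx_0+Kz_t$. Induction proves (6).

*Operations.* The recursion depth is at most $3/\varepsilon$, so all orders are $\tilde O(n)$. At depth $p$ the size is $r_p=\lceil n/k^p\rceil$, and there are at most $(k+1)^p=O(n/r_p)$ calls. Apart from recursion, each call makes $O(k\log T)$ steps with parameters $(\tilde O(n),r_p)$. The total at depth $p$ is

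$$\tilde O(kn^2r_p^{\theta-2})\log T\le\tilde O(kn^\theta)\log T=O(n^{\omega+\varepsilon}\log T).$$

*Storage.* Only one call is open at each depth. A call below the root uses $\tilde O(nr_p)\le\tilde O(n^2/k)=O(n^2)$ locations.

At the root we use explicit matrices of dimensions $O(n)$ in place of generators. We do not store $K$ and $L$ there. Each of their $O(\log n)$ blocks is rebuilt when needed from the first vectors of its chains, and $WK$ and (6) are evaluated block by block. A block of $\Phi'_{21}$ is recovered from its generator by one matrix product followed by partial sums along diagonals. The root thus uses $O(n^2)$ storage, at the price of a power of $\log n$ in its operation count. ∎

## 4. WORK-REWARD ANALYSIS

We now evaluate policies by means of Theorem 3.3. The first result eliminates all cells outside a set $F$. Its coefficients are the reward, the work and the discounted hitting probabilities of a project that follows $d$ until it stops or returns to $F$.

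**PROPOSITION 4.1.** *Let $d$ be a threshold policy and $F$ a set of $O(n)$ cells. In $O(n^{\omega+\varepsilon}\log T)$ operations and $O(n^2)$ storage one can compute numbers $f_c$, $g_c\ge1$ and $m_{ce}\ge0$, for $c,e\in F$, with the following properties.*

(a) *$m_{ce}=0$ unless $e$ has smaller time than $c$.*

(b) *If $d$ is $\nu$-optimal at every cell outside $F$ that has smaller time than $c\in F$, then*

$$Q(c;\nu)=f_c-\nu g_c+\sum_{e\in F}m_{ce}Q(e;\nu)^+.\tag{7}$$

*Proof.* Let $V_1=q$ and $V_{t+1}=q+Bv_t$. Here $v_t(j)$ is an indeterminate $x_{(t,j)}$ if $(t,j)\in F$. Otherwise it is $V_t(j)$ on active cells and $0$ on passive cells. Define the coefficients by

$$V(c)=f_c-\nu g_c+\sum_em_{ce}x_e.$$

The sign conditions and (a) follow by induction on time. Under the hypothesis of (b), substituting $x_e=Q(e;\nu)^+$ reproduces (2) up to the time of $c$.

To compute the coefficients, add a register $y_c$ for each $c=(t,j)\in F$. It starts at zero, and step $t$ adds $V_t(j)$ to it. Each step acts linearly on the vector $(V_t,1,\nu,x,y)$, which has length $O(n)$. Changing the rule for one $v_t(j)$ is a rank-one change of the step matrix, and so is switching a register on or off. There are $O(n)$ such changes. Theorem 3.3 expresses the final registers as linear forms in $(R-\nu\mathbf1,1,\nu,x,0)$, from which we read the coefficients. ∎

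Put $\lambda=\lceil\log_2T\rceil+3$. An array $V$ is a *staircase* if

$$V_1=q,\qquad V_{t+1}=q+B\big(\ell_{t,j}(V_t(j))\big)_{j\in\mathbb X},\tag{8}$$

for some vector $q$ and affine functions $\ell_{t,j}$ that, for each $j$, change at most $\lambda$ times as $t$ grows. A staircase is stored as its list of changes. Every $Q^d$ is a staircase.

**PROPOSITION 4.2.** *Any $O(n\lambda)$ entries of a staircase can be computed in $O(n^{\omega+\varepsilon}\log^2T)$ operations and $O(n^2+n\log T)$ storage.*

*Proof.* Each time carries at most $n$ changes and $n$ requested cells. So the time axis splits into $O(\lambda)$ intervals, each with $O(n)$ changes and requests. Treat the intervals in order, using the vector $(V_t,1,y)$ with registers as above. Changing one $\ell_{t,j}$ changes the step matrix by rank one, so Theorem 3.3 applies to each interval. ∎

## 5. RECURSIVE INDEX COMPUTATION IN LINEAR STORAGE

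Let $\prec$ be the lexicographic order on cells. The *key* of $c=(t,i)$ is the triple $(\nu^*(c),t,i)$, also compared lexicographically. Keys are distinct, and for fixed $i$ they increase with $t$.

A *block* is a pair $(F,d)$ consisting of a set of cells and a threshold policy, with the following property. There is an initial segment $\mathbb P\supseteq F$ of $(\mathbb Y,\prec)$ whose cells, listed by decreasing key, are first those active under $d$, then those of $F$, and then the rest.

Three facts follow from this definition.

- The set $\mathbb Y$ with $d\equiv T+1$ is a block.
- Replacing $F$ by one of its $\prec$-initial segments gives a block.
- If $e\in F$, then $d$ is $\nu^*(e)$-optimal on $\mathbb P\setminus F$.

In this section, a *unit* means $O(n^{\omega+\varepsilon}\log T)$ operations performed in a reusable workspace of size $O(n^2)$.

**LEMMA 5.1.** *The indices of the cells of a block with $|F|\le4n$ can be computed in one unit.*

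*Proof.* Apply Proposition 4.1, and define recursively

$$\psi_c(\nu)=f_c-\nu g_c+\sum_{e\prec c}m_{ce}\psi_e(\nu)^+,\qquad c\in F.$$

Each $\psi_c$ is strictly decreasing. If $\nu$ is the index of a cell of $F$, then (7) gives $\psi_e(\nu)=Q(e;\nu)$ for all $e\in F$. Hence the unique zero $\nu_c$ of $\psi_c$ is $\nu^*(c)$.

We construct, row by row, a lower triangular matrix $\Gamma$ such that $\psi_c(\nu)^+=\sum_e\Gamma_{ce}(\nu_e-\nu)^+$. Let $\gamma$ be row $c$ of $(m_{ce})\Gamma$, which involves only earlier rows of $\Gamma$. Then

$$\psi_c(\nu)=f_c-\nu g_c+\sum_{e\prec c}\gamma_e(\nu_e-\nu)^+.$$

Sorting the breakpoints yields $\nu_c$ in $O(n\log n)$ operations. Subtracting $\psi_c(\nu_c)=0$ shows that we may take

$$\Gamma_{ce}=\gamma_e1_{\{\nu_e<\nu_c\}}\quad(e\prec c),\qquad\Gamma_{cc}=g_c+\sum_{e\prec c:\ \nu_e\ge\nu_c}\gamma_e.$$

The rows $\gamma$ are accumulated by blocked forward substitution. To process $s$ consecutive rows, process the first half, add its contribution to the second half by a matrix product, and process the second half. The cost satisfies $C(s)=2C(s/2)+O(ns^{\theta-1})$ and $C(1)=O(n\log n)$. The total is $O(n^\theta)$, with $O(n^2)$ storage. ∎

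**LEMMA 5.2.** *Given a block $(F,d)$, a cell $e\in F$ and its index, one can split $F$ into two blocks in $\lceil|F|/n\rceil$ units. One block has the cells whose keys exceed that of $e$, and the other has the remaining cells.*

*Proof.* Put $\nu=\nu^*(e)$, and call a cell *high* if its key exceeds that of $e$. Process $F$ in $\prec$-order in batches of at most $n$ cells. Maintain a policy $d'$, initially $d$. After each batch, set $d'_j:=\min(d'_j,t)$ for every high cell $(t,j)$ in it.

Since keys increase with time, every cell of $\mathbb P$ active under $d'$ is high. Conversely, every high cell of $\mathbb P$ outside the unprocessed batches is active. So Proposition 4.1(b) applies to $d'$ and the next batch. Forward substitution in (7) gives $Q(c;\nu)$ for the cells of that batch. Its sign tells whether $c$ is high, with $\prec$ deciding when it is zero.

At the end, the high cells of $F$ form a block with $d$, and the other cells of $F$ form a block with $d'$. ∎

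Lemma 5.2 can split only at a known index. The algorithm in Table 1 obtains such values from the earlier half of the block.

**Table 1: The linear-storage algorithm LS.**

> **ALGORITHM** $\mathrm{LS}(F,d)$
>
> **Input:** a block $(F,d)$. **Output:** $\nu^*(c)$ for $c\in F$.
>
> 1. If $|F|\le4n$, apply Lemma 5.1 and return.
> 2. Let $F_0$ be the first $\lceil|F|/2\rceil$ cells of $F$ under $\prec$. Call $\mathrm{LS}(F_0,d)$.
> 3. Sort $F_0$ by increasing key and mark every $n$th cell.
> 4. Split $(F,d)$ at the median marked cell by Lemma 5.2. Keep splitting each part at its median unused marked cell. Let $(F_1,d^1),\dots,(F_p,d^p)$ be the resulting blocks.
> 5. Call $\mathrm{LS}(F_a,d^a)$ for $a=1,\dots,p$.

We can now state the first main result.

**THEOREM 5.3.** *Started on $\mathbb Y$ with $d\equiv T+1$, algorithm LS computes all $Tn$ index values exactly, in $O(Tn^{\omega+\varepsilon}\log^3T)$ operations and $O(n^2+Tn)$ storage.*

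*Proof.* Every call receives a block, so the returned values are correct by Lemmas 5.1 and 5.2.

Put $x(F)=(|F|-n)^+$, and consider a call with $|F|>4n$, so that $|F|<\frac43x(F)$. For $a\ge1$, the set $F_a$ contains at most $n$ cells of $F_0$. Hence $x(F_a)\le|F_a\setminus F_0|$. It follows that

$$\sum_{a=0}^px(F_a)\le x(F),\qquad\max_{0\le a\le p}x(F_a)\le|F|/2\le\tfrac23x(F).$$

Thus the recursion has depth $O(\log T)$, and the values of $x$ at any one depth sum to at most $Tn$.

We have $p=O(|F|/n)$. Step 4 has $O(\log T)$ levels of splitting, each costing $O(|F|/n)$ units. So the call spends $O((x(F)/n)\log T)$ units. This also covers the sorting and those subcalls that end in step 1. The total is $O(T\log^2T)$ units.

Such a call stores lists of $O(|F|)$ cells and $O(p)$ policies, which take $O(x(F))$ locations. These amounts decrease geometrically along the recursion stack, so they sum to $O(Tn)$. The table and the workspace add $O(Tn+n^2)$. ∎

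## 6. FASTER COMPUTATION OF A SINGLE INDEX VALUE

Fix a cell $c_0$ and write $\nu^*=\nu^*(c_0)$. The procedures below keep $O(1)$ staircases at a time and access them through Proposition 4.2. They therefore use $O(n^2+n\log T)$ storage.

### 6.1 Halving the Error of a Staircase

We smooth the stopping problem by allowing the project to stop with probability $2^{-k}$, in which case it receives a small bonus proportional to $k$. Monotonicity in time then permits an improved policy to be located by bisection.

**LEMMA 6.1.** *Given $\nu$, $\eta>0$ and a staircase $V$ with $\|V-Q(\cdot;\nu)\|\le\eta$, one can compute a staircase within $\eta/2$ of $Q(\cdot;\nu)$ in $O(n^{\omega+\varepsilon}\log^4T)$ operations.*

*Proof.* Put $h=\eta/(2\lambda)$, and define the nondecreasing functions

$$\ell_k(y)=y+2^{-k}(kh-y)\quad(0\le k<\lambda),\qquad\ell_\lambda(y)=y,\qquad\phi=\max_{0\le k\le\lambda}\ell_k.$$

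Then $y^+\le\phi(y)\le\max(y,\lambda h)$. With $q=R-\nu\mathbf1$, let $Y_1=q$ and $Y_{t+1}=q+B\phi(Y_t)$. By induction,

$$Y_t\le Y_{t+1},\qquad Q\le Y\le Q+\lambda h.\tag{9}$$

*Two scalar estimates.* Let $E\ge h$ and $k<\lambda$. Suppose that $y\le(k-1)h+E$, and that either $k=0$ or $y\ge(k-2)h$. We claim that

$$\phi(y)-\ell_k(y)\le2^{-k}(E-h/2).\tag{10}$$

Write $y=(k+s)h$, so that $s\le E/h-1$. For $0\le k+a<\lambda$,

$$\ell_{k+a}(y)-\ell_k(y)=2^{-k}h\big[(1-2^{-a})s+a2^{-a}\big].$$

For $a\ge0$ the bracket is at most $E/h-1/2$. For $a=-b<0$ we have $s\ge-2$, so the bracket is at most $(2-b)2^b-2\le0$. Finally, $\ell_\lambda(y)-\ell_k(y)=2^{-k}hs$. This proves (10).

If $y\ge(\lambda-2)h$, then only $\ell_{\lambda-1}(y)$ can exceed $y$. In that range,

$$\phi(y)-\ell_\lambda(y)\le2^{1-\lambda}h\le h/(4T).\tag{11}$$

*One improvement.* Suppose that $W$ is a staircase plus a constant, with $W\le Y\le W+E$ and $E\ge h$. We construct a staircase $W'$ with

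$$W'\le Y\le W'+E-h/4.\tag{12}$$

Set $W(0,j)=-\infty$ and $W(T+1,j)=+\infty$. For each $j$ and $1\le k\le\lambda$, bisection finds a time $t_{jk}\in\{1,\dots,T+1\}$ such that

$$W(t_{jk}-1,j)<(k-2)h\le W(t_{jk},j).$$

This does not require $W$ to be monotone. Running the $n\lambda$ bisections together takes $O(\log T)$ applications of Proposition 4.2.

Let $k(t,j)$ be the largest $k$ with $t_{jk}\le t$, or $0$ if there is none. It is nondecreasing in $t$. So taking $\ell_{t,j}=\ell_{k(t,j)}$ in (8) defines a staircase $W'$. Since each $\ell_k$ is nondecreasing and at most $\phi$, we have $W'\le Y$.

Write $k=k(t,j)$. The monotonicity of $Y$ gives

$$Y(t,j)\ge Y(t_{jk},j)\ge(k-2)h\quad\text{if }k\ge1,$$

$$Y(t,j)\le Y(t_{j,k+1}-1,j)\le(k-1)h+E\quad\text{if }k<\lambda.$$

Thus (10) applies at $y=Y(t,j)$ if $k<\lambda$, and (11) applies if $k=\lambda$.

Put $E_t=E-h/2+(t-1)h/(4T)$. Assume that $Y_t-W_t'\le E_t$, as holds for $t=1$. If $k<\lambda$, then

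$$\phi(Y(t,j))-\ell_k(W'(t,j))\le2^{-k}(E-h/2)+(1-2^{-k})E_t\le E_t.$$

If $k=\lambda$, the same difference is at most $E_t+h/(4T)$. Multiplying by $B$ gives $Y_{t+1}-W'_{t+1}\le E_{t+1}$. This proves (12).

*Iteration.* By (9) we may start with $W=V-\eta$ and $E=5\lambda h$. After $16\lambda$ improvements, $W\le Y\le W+\lambda h$. Together with (9), this gives $\|W-Q\|\le\lambda h=\eta/2$. We have used Proposition 4.2 $O(\log^2T)$ times. ∎

### 6.2 Approximating the Index

Call a pair $(\nu,V)$, where $V$ is a staircase, *$\eta$-accurate* if

$$|\nu-\nu^*|\le\eta\quad\text{and}\quad\|V-Q(\cdot;\nu)\|\le T\eta.$$

By (3), such a pair satisfies $\|V-Q(\cdot;\nu^*)\|\le2T\eta$.

**LEMMA 6.2.** *Given $\eta>0$ and an $\eta$-accurate pair, one can compute a $(3\eta/4)$-accurate pair in $O(n^{\omega+\varepsilon}\log^5T)$ operations.*

*Proof.* Apply Lemma 6.1 $O(\log T)$ times to obtain $V'$ within $\eta/4$ of $Q(\cdot;\nu)$. If $V'(c_0)\ge0$, then (3) gives $\nu^*\ge\nu-\eta/4$, and we set $\nu'=\nu+\eta/4$. Otherwise $\nu^*\le\nu+\eta/4$, and we set $\nu'=\nu-\eta/4$. In both cases $|\nu'-\nu^*|\le3\eta/4$ and

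$$\|V'-Q(\cdot;\nu')\|\le(1+T)\eta/4\le3T\eta/4.\qquad∎$$

**THEOREM 6.3.** *Let $\rho=\max R-\min R$ and $b\ge1$. Any one index value can be computed to within $2^{-b}\rho$ in $O(bn^{\omega+\varepsilon}\log^5T)$ operations and $O(n^2+n\log T)$ storage.*

*Proof.* By (1), $\min R\le\nu^*\le\max R$, so we may assume that $\rho>0$. For $\nu=\max R$ we have $Q=Q^d$ with $d\equiv T+1$. Hence $(\nu,Q^d)$ is $\rho$-accurate. Apply Lemma 6.2 $O(b)$ times. ∎

### 6.3 The Exact Index

Distinct index values can be arbitrarily close, so a precision fixed in advance need not identify an optimal policy. We instead bisect on the $n$ optimal thresholds. The defect of the current policy tells us how much precision is needed to exclude one of its thresholds. Table 2 gives the algorithm.

**Table 2: The exact single-value algorithm EX.**

> **ALGORITHM** EX
>
> **Input:** a cell $c_0$. **Output:** $\nu^*(c_0)$.
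>
> Set $I_j:=\{1,\dots,T+1\}$ for all $j$, and repeat the following steps.
>
> 1. For each $j$, let $d_j$ be a median element of $I_j$.
> 2. Let $\nu$ be the zero of the affine function $Q^d(c_0;\cdot)$. Put $V:=Q^d(\cdot;\nu)$ and $\sigma:=\Delta_d(V)$. If $\sigma=0$, return $\nu$.
> 3. Put $\zeta:=\sigma/(6T^2)$. Starting from $(\nu,V)$ and $\eta:=T^2\sigma$, apply Lemma 6.2 until $\eta\le\zeta/(2T)$. Let $V'$ be the final staircase.
> 4. For each $j$ with $d_j\le T$ and $V'(d_j,j)\le-2\zeta$, delete from $I_j$ all elements $\le d_j$.
> 5. For each $j$ with $d_j\ge2$ and $V'(d_j-1,j)\ge2\zeta$, delete from $I_j$ all elements $\ge d_j$.

The following is the second main result.

**THEOREM 6.4.** *Algorithm EX computes any one index value exactly, in $O(n^{\omega+1+\varepsilon}\log^7T)$ operations and $O(n^2+n\log T)$ storage.*

*Proof.* Write $Q^*=Q(\cdot;\nu^*)$. Let $d_j^*$ be the least $t$ with $Q^*(t,j)>0$, or $T+1$ if there is none. We show that $d^*_j\in I_j$ throughout, and that every round that does not return halves some $I_j$.

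In step 2, Proposition 2.1(b) gives $0\le Q(\cdot;\nu)-V\le T^2\sigma$. As $V(c_0)=0$, inequality (3) yields $0\le\nu^*-\nu\le T^2\sigma$. So the returned value is correct when $\sigma=0$. When $\sigma>0$, the pair $(\nu,V)$ is $T^2\sigma$-accurate, and step 3 produces $V'$ with $\|V'-Q^*\|\le\zeta$.

A deletion in step 4 therefore implies $Q^*(d_j,j)<0$, and hence $d_j^*>d_j$. A deletion in step 5 implies $Q^*(d_j-1,j)>0$, and hence $d_j^*<d_j$. Thus $d_j^*$ is never deleted.

To see that a deletion occurs, put $\sigma^*=\Delta_d(Q^*)$. Proposition 2.1(a) gives

$$0\le Q^*-Q^d(\cdot;\nu^*)\le T\sigma^*.$$

Recall that the slopes of $Q^d$ lie in $[-T,-1]$. Evaluating at $c_0$ shows that $\nu^*-\nu\le T\sigma^*$, and consequently

$$0\le V-Q^d(\cdot;\nu^*)\le T^2\sigma^*.$$

The two displays imply $\|V-Q^*\|\le T^2\sigma^*$. Hence $\sigma\le(1+T^2)\sigma^*\le2T^2\sigma^*$, that is, $\sigma^*\ge3\zeta$. It follows that $\Delta_d(V')\ge2\zeta$. So step 4 or step 5 deletes at least half of some $I_j$.

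There are thus at most $1+n\log_2(T+1)$ rounds. Step 2 takes $O(1)$ applications of Proposition 4.2. Step 3 reduces $\eta$ by the factor $12T^5$, which takes $O(\log T)$ applications of Lemma 6.2. Each round costs $O(n^{\omega+\varepsilon}\log^6T)$ operations, and the theorem follows. ∎

### 6.4 A Lower Bound

The last result explains why $\omega$ appears even for one value.

**PROPOSITION 6.5.** *Let $\gamma\ge2$, and consider projects with $\beta=1$, rewards in $\{0,1\}$ and $T\le n$.*

(a) *If a deterministic algorithm computes any one index value exactly in $O(n^\gamma)$ operations, then $\omega\le\gamma$.*

(b) *If any one index value can be computed to within $2^{-b}$ in $n^\gamma b^{O(1)}$ operations, then the triangles of an $m$-vertex graph can be counted in $m^\gamma(\log m)^{O(1)}$ operations.*

*Proof.* Given matrices $A,A',A''\in[0,1]^{m\times m}$, build a project with $5m+2$ states. A start state $s$ and an absorbing state have reward $0$. The states $a_i,x_i,y_i,z_i,b_i$, for $1\le i\le m$, have reward $1$. The transitions are as follows.

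- State $s$ leads to $a_1$.
- State $a_i$ leads to $x_i$ with probability $1/(m-i+1)$, and otherwise to $a_{i+1}$.
- The moves $x_i\to y_j$, $y_j\to z_k$ and $z_k\to b_l$ have probabilities $A_{ij}/m$, $A'_{jk}/m$ and $A''_{kl}/m$.
- State $b_l$ leads to $b_{l+1}$ for $l<m$.
- All remaining probability leads to the absorbing state.

Let $E_t$ be the expected reward in periods $0,\dots,t-1$ from $s$. A stopping rule with expected reward $f\le E_t$ has expected work at least $1+f$. Stopping at absorption or at time $t$ gives equality in both. Hence $\nu^*(t,s)=E_t/(1+E_t)$.

Each $x_i$ is visited with probability $1/m$. A path through $x_i$ that enters the last group of states at $b_l$ earns its final reward in period $m+4+i-l$. Every other path earns nothing after period $m+3$. Therefore

$$2E_{m+5}-E_{m+4}-E_{m+6}=m^{-4}\operatorname{tr}(AA'A'').$$

For (b), take all three matrices equal to the adjacency matrix of the graph. The trace is six times the number of triangles. Since $E_t=O(m)$, it is determined by $O(\log m)$ bits of the three index values.

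For (a), the trace is computed in $O(m^\gamma)$ operations. Some computation path is followed on an open set of inputs, and it is a straight-line program for the trace. The Baur–Strassen theorem [3] states that all first partial derivatives of a rational function can be computed within a constant factor of its straight-line cost. The derivatives with respect to $A''$ are the entries of $AA'$. Hence $\omega\le\gamma$. ∎

## 7. REFERENCES

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *Proceedings of SODA*, 2025.

[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *Proceedings of ICALP*, 2019. arXiv:1807.04920.

[3] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.*, 22:317–330, 1983.

[4] R. R. Bitmead and B. D. O. Anderson. Asymptotically fast solution of Toeplitz and related systems of linear equations. *Linear Algebra Appl.*, 34:103–116, 1980.

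[5] A. Bostan, C.-P. Jeannerod, C. Mouilleron, and É. Schost. On matrices with displacement structure: generalized operators and faster algorithms. *SIAM J. Matrix Anal. Appl.*, 38:733–775, 2017.

[6] R. N. Bradt, S. M. Johnson, and S. Karlin. On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.*, 27:1060–1074, 1956.

[7] J. van den Brand, A. Karczmarz, and A. Patel. Dynamic distances without matrix inverse. arXiv:2610.28573, 2026.

[8] D. Chee, N. Frikha, and L. Li. A monotone limit approach to entropy-regularized American options. arXiv:2602.18062, 2026.

[9] Y. Dong. Randomized optimal stopping problem in continuous time and reinforcement learning algorithm. arXiv:2208.02409, 2022.

[10] N. Gast, B. Gaujal, and K. Khun. Testing indexability and computing Whittle and Gittins index in subcubic time. *Math. Methods Oper. Res.*, 97:391–436, 2023.

[11] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, 3rd edition. Cambridge University Press, 2013.

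[12] J. C. Gittins. *Multi-armed Bandit Allocation Indices*. Wiley, 1989.

[13] A. Graur, A. Sidford, and T.-W. Tu. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110, 2026.

[14] G. Heinig and F. Hellinger. Displacement structure of pseudoinverses. *Linear Algebra Appl.*, 197/198:623–649, 1994.

[15] C.-P. Jeannerod, C. Pernet, and A. Storjohann. Rank-profile revealing Gaussian elimination and the CUP matrix decomposition. *J. Symbolic Comput.*, 56:46–68, 2013.

[16] A. Karczmarz and P. Sankowski. Sensitivity and dynamic distance oracles via generic matrices and Frobenius form. In *Proceedings of FOCS*, 2023. arXiv:2308.08870.

[17] W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.*, 36:309–317, 1985.

[18] S. Khichane and V. Neiger. Matrices with displacement structure: a deterministic approach for linear systems and nullspace bases. arXiv:2603.02425, 2026.

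[19] M. Morf. Doubling algorithms for Toeplitz and related equations. In *Proceedings of ICASSP*, pp. 954–959, 1980.

[20] J. Niño-Mora. Computing an index policy for multiarmed bandits with deadlines. In *SMCTools 2008*, Athens, 2008. doi:10.4108/ICST.VALUETOOLS2008.4406.

[21] J. Niño-Mora. Computing a classic index for finite-horizon bandits. *INFORMS J. Comput.*, 23:254–267, 2011.

[22] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[23] P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT*, 13:217–232, 1973.

[24] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.*, 36:593–603, 2011.
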